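# Mode Clustering for Markov Jump Systems with a Constant Fraction of Decoding Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to group the $n$ modes of a Markov jump system by their transition distributions when the mode sequence must be decoded from one trajectory of length $N$. The guarantee of Du, Ozay and Balzano requires the fraction $\eta$ of decoding mistakes to be below $1/(2n)$. For well-conditioned chains it bounds the misclustering rate by a quantity of order $n\log^2 n/N+n^2\eta^2$. We give a polynomial-time algorithm that tolerates a constant fraction of arbitrary mistakes and lowers the bound to order $\exp(-cN\gamma^2/n)+\eta/\gamma$, where $\gamma$ is the $\ell_1$ separation between clusters. This rate is minimax optimal up to constants, including the constant in the exponent. The general theorem is non-asymptotic, allows approximately aggregatable chains, and needs no condition on singular values or on individual transition probabilities.

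## 1 Introduction

A Markov jump system switches among several dynamical modes according to a Markov chain. Systems built from many components have many modes, and their analysis becomes cheaper when modes with similar transition distributions are merged. Usually the active mode is not measured. It is inferred from noisy outputs, so the clustering must be done on a sequence that contains mistakes.

Du, Ozay and Balzano [1] formulated this problem and bounded the misclustering rate of a spectral method. Their main theorem [1, Theorem 3] assumes that the mistake rate is less than half of the smallest stationary probability. The decoder must therefore become more accurate as the system grows. With a thousand modes, one mistake per thousand steps is already too many, however long the trajectory is. Large systems, however, are where mode reduction is most useful.

We remove this restriction. Our contributions are as follows.

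- We bound the number of misclustered modes by a term linear in the mistake rate, terms for the deviation from aggregatability, and terms exponentially small in the trajectory length (Theorem 1). The mistakes may depend on the whole trajectory.
- We prove lower bounds showing that the dependence on mistakes, perturbation and trajectory length is optimal up to constants (Theorem 2 and Corollary 3).
- We give a Euclidean version of the method that improves the bound of [1] in the parameters used there (Theorem 4).

### 1.1 Prior Work

The analysis in [1] builds on Zhang and Wang [2], who study spectral aggregation of directly observed chains. The later paper [3] also merges the mode dynamics, but takes the transition matrix as given.

Exponential error rates were proved for block Markov chains by Sanders, Proutière and Yun [4], and for block MDPs by Jedra, Lee, Proutière and Yun [5]. Their main theorems assume error-free observations, block structure in the columns as well as the rows, and transition probabilities of order $1/n$. Corruption is examined experimentally in [5], where its theory is left open. We claim no better exponent in those error-free models. Leskelä and Dreveton [6] estimate a transition matrix from partly corrupted paths, without clustering.

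The closest robust results concern stochastic block models [7–10]. In particular, Liu and Moitra [8] obtain an exponential term plus a term linear in the corruption. Those models have two edge probabilities, so the labels determine how each vertex should be tested. Here each cluster has an arbitrary unknown distribution on $n$ points, and the tests themselves must be learned from corrupted data. To our knowledge, no earlier guarantee for clustering a Markov chain allows a constant mistake rate.

Several of our tools have precedents.

- Reconstructing each data point from the others with capped weights follows Steinhardt, Charikar and Valiant [11].
- Grothendieck-type inequalities were used to avoid logarithmic losses by Guédon and Vershynin [12].
- Our assignment rule is a minimum-distance estimate [13], and we track a distance-weighted loss as Gao and Zhang do [14].
- We control data-dependent tests by a PAC-Bayes argument [15], with Laplace smoothing suggested by adaptive data analysis [16].

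## 2 Problem Formulation

### 2.1 Notation

For a matrix $M$, we write $M_i$ for its $i$th row, viewed as a vector, and $\|M\|$ for its spectral norm. We also use
$$\|M\|_\Sigma=\sum_{i,j}|M_{ij}|,\qquad \|M\|_{\infty\to2}=\max_{\|f\|_\infty\le1}\|Mf\|_2\le\sqrt n\,\|M\|.$$
The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

### 2.2 Preliminaries

We use the model of [1]:
$$y_t=w_{X_t}^\top\phi_t+n_t,\qquad X_{0:N}\sim\text{Markov chain}(P).$$
The vector $\phi_t$ collects past outputs and inputs, and the dynamics $w_1,\dots,w_n$ are known. The noise, the inputs and the initial distribution are arbitrary.

The matrix $P$ is ergodic, with stationary distribution $\pi$. We put $\pi_{\max}=\max_i\pi_i$ and let $\pi_{\min}$ be $\min_i\pi_i$ or any positive lower bound on it.

We assume $P=\bar P+\Delta$, where $\bar P$ is an $r$-aggregatable Markov matrix and $r\ge2$. This means that there are a partition $\Omega_1,\dots,\Omega_r$ of $[n]$ and distributions $p_1,\dots,p_r$ with $\bar P_i=p_k$ for $i\in\Omega_k$. We write $z(i)=k$ in that case. Every cluster has at least $\alpha n$ modes, so $\alpha\le1/r$.

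### 2.3 Problem Formulation

Suppose that the $p_k$ are at distance at least $\gamma$ from one another. Given the observations, $r$, and the lower bounds $\alpha,\gamma,\pi_{\min}$, we want to recover the partition and an aggregatable approximation $\widetilde P$. The algorithm knows neither the mistake rate nor the size of $\Delta$.

## 3 Our Approach

The method has an $\ell_1$ version, which is our main one, and an $\ell_2$ version. They use the following objects.

| | Norm $\Vert\cdot\Vert_\star$ | Dual ball $\mathcal K$ | Cone $\mathcal V$ |
|---|---|---|---|
| $\ell_1$ version | $\ell_1$ | $[-1,1]^n$ | nonnegative diagonal matrices |
| $\ell_2$ version | $\ell_2$ | Euclidean unit ball | nonnegative multiples of $I$ |

For $V\in\mathcal V$, let $|V|=\max_{f\in\mathcal K}f^\top Vf$. This equals $\operatorname{tr}V$ in the first case and $\operatorname{tr}V/n$ in the second. Set
$$m=\lfloor N\pi_{\min}/20\rfloor,\qquad h=10^{-6}\alpha n\gamma,\qquad \psi(x)=\operatorname{sign}(x)\big(1-(1+|x|/2)e^{-|x|}\big).$$

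**Algorithm 1.**

1. Decode $\widehat X_t=\arg\min_k|y_t-w_k^\top\phi_t|$ for $0\le t\le N$.
2. For each $i$, list in time order the values $\widehat X_t$ with $\widehat X_{t-1}=i$. If the list has fewer than $2m$ entries, pad it with mode 1. Let $A_i$ and $A'_i$ be the empirical distributions of entries $1,\dots,m$ and $m+1,\dots,2m$.
3. Solve the following semidefinite program in $Z,Y,H,V$ to additive accuracy $h$:
$$\begin{aligned}\min\quad&\sum_i\|Y_i\|_\star+\frac r\gamma|V|\\ \text{s.t.}\quad&Z=Z^\top,\quad Z\mathbf 1=\mathbf 1,\quad 0\le Z_{ij}\le\frac1{\alpha n},\quad V\in\mathcal V,\\ &(I-Z)A=Y+H,\qquad \begin{pmatrix}I-Z&H\\H^\top&V\end{pmatrix}\succeq0.\end{aligned}\tag{1}$$
4. Let $\mu_i=(ZA)_i$. Call $\mu_i$ *dense* if $\|\mu_j-\mu_i\|_\star\le\gamma/100$ for at least $\alpha n/2$ indices $j$. Greedily select a maximal family $q_1,\dots,q_r$ of dense points with pairwise distances above $\gamma/2$.
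5. In the $\ell_2$ version, assign each $i$ to the center nearest to $A_i$ and stop. In the $\ell_1$ version, repeat the following updates $\lceil\log_2n\rceil+1$ times:
$$g_{kl}(j)=\psi\Big(\frac{20n}\gamma\big(q_k(j)-q_l(j)\big)\Big),\qquad \hat z(i)=\arg\min_k\max_{l,l'}|\langle A'_i-q_k,g_{ll'}\rangle|,\tag{2}$$
$$\widehat\Omega_k=\{i:\hat z(i)=k\},\qquad q_k=\frac1{|\widehat\Omega_k|}\sum_{i\in\widehat\Omega_k}A_i.\tag{3}$$
Return $\widehat\Omega_{1:r}$ and the matrix $\widetilde P$ with rows $\widetilde P_i=q_{\hat z(i)}$.

Ties are broken arbitrarily. If Step 4 does not give exactly $r$ centers, or if a cluster becomes empty, the output is arbitrary.

In (1), $Z$ stands for averaging within clusters, $Y$ absorbs the mistakes, and $H$ absorbs the sampling noise. The matrix inequality ties $H$ to $I-Z$, which prevents noise from explaining much averaging across clusters. Step 5 compares modes and centers through smoothed signs of the differences between centers. Smoothing limits how strongly a few mistakes can align these tests with the sampling noise.

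## 4 Theoretical Guarantees

### 4.1 Relevant Definitions

**Definition 1 (Mixing time).** Let $d(k)=\max_i\frac12\|(P^k)_i-\pi\|_1$ and $\tau=\min\{k:d(k)\le1/4\}$.

**Definition 2 (Mistake rate).** Let $\eta=N^{-1}\,|\{0\le t\le N:\widehat X_t\ne X_t\}|$.

**Definition 3 (Clustering error).** With minima over permutations $\varsigma$ of $[r]$, let
$$\mathrm{err}=\min_\varsigma\sum_k|\Omega_k\setminus\widehat\Omega_{\varsigma(k)}|,\qquad \mathrm{MR}=\min_\varsigma\sum_k\frac{|\Omega_k\setminus\widehat\Omega_{\varsigma(k)}|}{|\Omega_k|}.$$

The second quantity is the misclustering rate of [1], and $\mathrm{err}/n\le\mathrm{MR}\le\mathrm{err}/(\alpha n)$. We abbreviate $L=N\pi_{\min}$.

### 4.2 Main Results

**Theorem 1.** *Assume the framework of Section 2.2, with $\|p_k-p_l\|_1\ge\gamma$ for $k\ne l$. Fix $\nu>0$ and any splitting $\Delta=\Delta^{(1)}+\Delta^{(2)}$, and let*
$$\mathcal B=\frac{\eta}{\pi_{\min}\gamma}+\frac{\|\Delta^{(1)}\|_\Sigma}\gamma+\frac{r^2\|\Delta^{(2)}\|_{\infty\to2}^2}{\gamma^2}.$$
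*Suppose that*
$$L\ge C\Big(\frac{r(1+\nu/n)}{\alpha\gamma^2}+\tau\log\frac2{\alpha\gamma}\Big).\tag{4}$$
*Then, with probability at least $1-3e^{-\nu}-e^{-cL/\tau}$, simultaneously for every decoded sequence with $\mathcal B\le c\alpha n$, the $\ell_1$ version of Algorithm 1 satisfies*
$$\mathrm{err}\le C\mathcal E,\qquad \mathcal E:=\mathcal B+ne^{-cL\gamma^2}+ne^{-cL/\tau}+\frac\nu{L\gamma^2},\tag{5}$$
*and*
$$\frac1n\|\widetilde P-\bar P\|_\Sigma\le C\Big(\frac{\gamma\mathcal E}n+\sqrt{\frac rn}\,\|\Delta^{(2)}\|_{\infty\to2}+\sqrt{\frac{r(1+\nu/n)}L}\Big).\tag{6}$$

The admissible mistake rate is of order $\gamma\cdot\alpha n\,\pi_{\min}$. It scales with the mass of a whole cluster, whereas the condition $\eta<\pi_{\min}/2$ in [1] scales with the mass of one mode. The mixing time enters (4) additively, and $\bar P$ need not have rank $r$. Since the conclusion covers all decoded sequences at once, Step 1 may be replaced by any decoder. The average-row bound (6) does not assume perfect clustering, which the worst-row bound of [1, Theorem 4] does.

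Because $\mathrm{err}$ is an integer, (5) also gives exact recovery. Take $\Delta=0$ and $\nu=\log n$. Then $\mathrm{MR}=0$ with probability at least $1-4/n$ whenever
$$\eta\le c\gamma\pi_{\min},\qquad L\ge C\Big(\frac{r/\alpha+\log n}{\gamma^2}+\tau\log\frac{2n}\gamma\Big).$$

The next result shows that the main terms of (5) are necessary, already for two clusters.

**Theorem 2.** *Let $n$ be a multiple of 16 and $0<\gamma\le1$. Consider systems with $r=2$, $\alpha=1/4$, $\min_i\pi_i\ge1/(2n)$, $\tau\le2$ and $\|p_1-p_2\|_1\ge\gamma$. For every estimator based on the observations, each of the following holds for some such system.*

*(a) $\Delta=0$, there are no mistakes, and $\mathbb E\,\mathrm{err}\ge\frac n{32}e^{-N\gamma^2/n}$.*

*(b) For a given $\eta_0>0$: $\Delta=0$, $\eta\le\eta_0$ surely, and $\mathbb E\,\mathrm{err}\ge\frac12\min\{\lfloor\eta_0n/(2\gamma)\rfloor,\,n/16\}$.*

*(c) For a given integer $1\le K\le n/16$: there are no mistakes, $\|\Delta\|_\Sigma=K\gamma$, $\|\Delta\|^2_{\infty\to2}=K\gamma^2/2$, and $\mathbb E\,\mathrm{err}\ge K$.*

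**Corollary 3.** *Restrict the class in Theorem 2 to $\Delta=0$ and $\eta\le\eta_0$. If $N\gamma^2\ge Cn$ and $2\gamma/n\le\eta_0\le c\gamma$, then*
$$c\Big(e^{-N\gamma^2/n}+\frac{\eta_0}\gamma\Big)\le\inf_{\text{estimators}}\ \sup_{\text{systems}}\ \mathbb E\,\mathrm{MR}\le C\Big(e^{-cN\gamma^2/n}+\frac{\eta_0}\gamma\Big).$$

When the $p_k$ differ in only a few coordinates, their Euclidean separation can be more informative than their $\ell_1$ separation. The next theorem covers this case.

**Theorem 4.** *Assume the framework of Section 2.2, with $\|p_k-p_l\|_2\ge\gamma$ for $k\ne l$. Let $\nu>0$ and $L\ge C\tau(\nu+\log n)$, and put*
$$\mathcal B_1=\frac\eta{\pi_{\min}\gamma},\qquad \mathcal B_2=\frac r{\gamma^2}\Big(\|\Delta\|^2+\frac{\pi_{\max}(\nu+\log n)}{N\pi_{\min}^2}\Big).$$
*With probability at least $1-2e^{-\nu}$, for every decoded sequence with $\mathcal B_1+\mathcal B_2\le c\alpha n$, the $\ell_2$ version of Algorithm 1 satisfies*
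$$\mathrm{err}\le C\big(\min\{\mathcal B_1,\mathcal B_1^2\}+\mathcal B_2\big).$$

To compare with [1], suppose $\bar P$ has rank $r$. The vector $\mathbf 1_{\Omega_k}/|\Omega_k|-\mathbf 1_{\Omega_l}/|\Omega_l|$ then lies in its column space, so we may take $\gamma^2=2\sigma_r(\bar P)^2/\max_k|\Omega_k|$. With $\alpha n=\min_k|\Omega_k|$, Theorem 4 gives
$$\mathrm{MR}\le\frac{C}{\sigma_r(\bar P)^2}\,\frac{\max_k|\Omega_k|}{\min_k|\Omega_k|}\Big(r\|\Delta\|^2+\frac{r\pi_{\max}(\nu+\log n)}{N\pi_{\min}^2}+\frac{\eta^2}{\pi_{\min}^2}\Big)$$
whenever the right side is at most $c$. For clusters of comparable size, this is the bound of [1] up to constants, with a factor of at least $\tau\log n$ removed from the sampling term. Theorem 4 also replaces the quadratic dependence on $\eta$ by a linear one once $\mathcal B_1>1$.

## 5 Examples

### 5.1 Well-Conditioned Chains

Let $\Delta=0$ and $\pi_i\asymp1/n$, and let $r,\alpha,\gamma,\tau,\sigma_r(\bar P),\|\bar P\|$ all be of order one. Take $\nu$ to be a small multiple of $N/n$, so that integrality removes the last term of (5). Up to constants, the two guarantees are as follows.

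| | [1, Theorem 3] | Theorem 1 |
|---|---|---|
| Admissible $\eta$ | $1/n$ | a constant |
| Bound on MR | $n\log^2n/N+n^2\eta^2$ | $e^{-cN/n}+\eta$ |
| $\mathrm{MR}\to0$ when | $N\gg n\log^2n$, $\eta\ll1/n$ | $N\gg n$, $\eta\ll1$ |
| $\mathrm{MR}=0$ when | $N\gtrsim n^2\log^2n$, $\eta\lesssim n^{-3/2}$ | $N\gtrsim n\log n$, $\eta\lesssim1/n$ |

### 5.2 Patrol Robot

In the patrol robot example of [1], the modes add equally spaced offsets to the output, and the noise is Gaussian. An interior mode is decoded wrongly when the magnitude of the noise exceeds half the spacing, an event whose probability does not depend on $n$. The hypothesis of [1] therefore fails for large $n$ at every fixed noise level. For chains as in Section 5.1, Theorem 1 applies for all $n$ once the noise level is below a fixed threshold.

## 6 Conclusions & Future Work

Modes can be clustered in polynomial time despite a constant fraction of decoding mistakes. For rapidly mixing chains with balanced clusters and nearly uniform stationary distribution, the resulting error matches our two-cluster lower bounds up to constants.

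Several questions remain: (i) we have not determined the sharp exponent, or the best dependence on $r$ and $\tau$; (ii) the algorithm needs lower bounds on $\alpha$, $\gamma$ and $\pi_{\min}$, and we have neither optimized its constants nor tested it numerically; (iii) Theorem 2(b) uses noise that depends on the modes, so independent noise with a known law may allow a smaller error.

## Appendix A: Technical Lemmas

### A.1 Lemmas on the Semidefinite Program

This subsection is deterministic and covers both versions. Let $\|M\|_{\mathcal K}=\max_{f\in\mathcal K}\|Mf\|_2$, which is $\|M\|_{\infty\to2}$ or $\|M\|$. By duality,
$$\Big\|\sum_ix_iM_i\Big\|_\star\le\|x\|_2\,\|M\|_{\mathcal K}.\tag{7}$$
We also use the following fact [17, Section 1.3]. For $M,V\succeq0$, the matrix $\begin{pmatrix}M&H\\H^\top&V\end{pmatrix}$ is positive semidefinite if and only if $H=M^{1/2}\Gamma V^{1/2}$ for some $\Gamma$ with $\|\Gamma\|\le1$.

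**Lemma 5.** *Every $E\in\mathbb R^{n\times n}$ can be written as $E=\Gamma_*V_*^{1/2}$, with $\|\Gamma_*\|\le1$, $V_*\in\mathcal V$ and $|V_*|\le2\|E\|_{\mathcal K}^2$.*

*Proof.* It suffices to find such a $V_*$ with $E^\top E\preceq V_*$. In the $\ell_2$ version, take $\|E\|^2I$. In the $\ell_1$ version, semidefinite duality gives
$$\min\{\operatorname{tr}V:V\text{ diagonal},\ V\succeq E^\top E\}=\max\{\langle E^\top E,X\rangle:X\succeq0,\ X_{jj}=1\ \forall j\}.$$
For a positive semidefinite objective, Nesterov's theorem [18] bounds this maximum by $\frac\pi2\max_{f\in\{\pm1\}^n}f^\top E^\top Ef$. ∎

**Lemma 6 (Initial centers).** *Suppose $\|p_k-p_l\|_\star\ge\gamma$ for $k\ne l$, and $A=\bar P+S+E$ with*
$$\sum_i\|S_i\|_\star+\frac r\gamma\|E\|_{\mathcal K}^2\le h.\tag{8}$$
*Then Step 4 returns exactly $r$ centers. After relabeling them, $\|q_k-p_k\|_\star\le\gamma/50$ for all $k$.*

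*Proof.* **The objective value.** Take $\Gamma_*,V_*$ from Lemma 5. Let $Z_*$ be the orthogonal projection that averages within the true clusters. Since $(I-Z_*)\bar P=0$, the point
$$Z_*,\qquad Y_*=(I-Z_*)S,\qquad H_*=(I-Z_*)E=(I-Z_*)^{1/2}\Gamma_*V_*^{1/2},\qquad V_*$$
is feasible. Its value is at most $2h$, because $Z_*$ is doubly stochastic. The computed solution therefore has value at most $3h$.

Put $M=I-Z$, $U=V+V_*$ and $v=5h\gamma/r$. Then $0\preceq M\preceq2I$ and $|U|\le v$. Also $H=M^{1/2}\Gamma V^{1/2}$ with $\|\Gamma\|\le1$.

**Little weight leaves any cluster.** Fix $k$. For each $l$, choose
$$f_l\in\arg\max_{f\in\mathcal K}\Big\{\langle f,p_l-p_k\rangle-\frac\gamma{4v}f^\top Uf\Big\},$$
with $f_k=0$. The penalty lies in $[0,\gamma/4]$ on $\mathcal K$, so
$$\langle f_l,p_l-p_k\rangle\ge\tfrac34\|p_l-p_k\|_\star.\tag{9}$$
Adding the first-order optimality conditions for $f_l$ and $f_{l'}$ gives
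$$\langle f_l-f_{l'},p_l-p_{l'}\rangle\ge\frac\gamma{2v}(f_l-f_{l'})^\top U(f_l-f_{l'})\ge0.\tag{10}$$
Let $W$ have rows $W_i=f_{z(i)}$, so that $\operatorname{rank}W\le r$. Since $Z$ is symmetric and stochastic,
$$D:=\langle W,M\bar P\rangle=\tfrac12\sum_{i,j}Z_{ij}\langle W_i-W_j,\bar P_i-\bar P_j\rangle.$$
The same identity with $WU$ in place of $\bar P$, together with (10), gives
$$\|M^{1/2}WV^{1/2}\|_F^2+\|M^{1/2}WV_*^{1/2}\|_F^2\le2vD/\gamma.$$
A matrix of rank at most $r$ has nuclear norm at most $\sqrt r$ times its Frobenius norm. Hence
$$|\langle W,H\rangle|+|\langle W,ME\rangle|\le\sqrt r\,\|M^{1/2}WV^{1/2}\|_F+\sqrt{2r}\,\|M^{1/2}WV_*^{1/2}\|_F\le\sqrt{30hD}.$$
Now $M\bar P=Y+H-MS-ME$, and the rows of $W$ lie in $\mathcal K$. Thus $D\le3h+2h+\sqrt{30hD}$, which implies $D\le40h$.

Every summand of $D$ is nonnegative by (10). Keeping those with exactly one index in $\Omega_k$ and using (9), we obtain
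$$\sum_{i\in\Omega_k}\|(Z\bar P)_i-p_k\|_\star\le\sum_{i\in\Omega_k}\sum_jZ_{ij}\|p_{z(j)}-p_k\|_\star\le54h.\tag{11}$$

**Every cluster has a dense point.** The constraints give $\|Z_i\|_2^2\le1/(\alpha n)$. By (7) and (8),
$$\|(ZS)_i\|_\star\le\frac h{\alpha n},\qquad \|(ZE)_i\|_\star\le\sqrt{\frac{h\gamma}{\alpha n}}=\frac\gamma{1000}.$$
By (11) and Markov's inequality, at least half of the modes $i\in\Omega_k$ satisfy
$$\|\mu_i-p_k\|_\star\le\frac{109h}{\alpha n}+\frac\gamma{1000}\le\frac\gamma{200}.$$
All of these points are dense.

**Every dense point is near some $p_l$.** Let $\mu_i$ be dense and let $\mathcal N=\{j:\|\mu_j-\mu_i\|_\star\le\gamma/100\}$. Choose $f'_l\in\mathcal K$ with $\langle f'_l,p_l-\mu_i\rangle=\|p_l-\mu_i\|_\star$. We have
$$p_{z(j)}-\mu_j=(Y-S)_j+(H-E)_j.$$
Since $\|H\|_{\mathcal K}^2\le2|V|\le6h\gamma/r$, we also have $\|H-E\|_{\mathcal K}\le4\sqrt{h\gamma/r}$. Pair the last display with $f'_{z(j)}$, sum over $j\in\mathcal N$, and apply (7) on each set $\mathcal N\cap\Omega_l$. This gives
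$$\sum_{j\in\mathcal N}\|p_{z(j)}-\mu_i\|_\star\le\frac{\gamma|\mathcal N|}{100}+4h+4\sqrt{|\mathcal N|h\gamma}\le\frac{\gamma|\mathcal N|}{50},$$
where the last step uses $|\mathcal N|\ge\alpha n/2$. So $\mu_i$ is within $\gamma/50$ of some $p_l$.

Dense points near the same $p_l$ are within $\gamma/25$ of each other. Those near different $p_l$ are more than $\gamma/2$ apart. The greedy selection therefore keeps exactly one point per cluster. ∎

### A.2 Lemmas on the Markov Chain

We use a classical construction [19]. Let $\zeta_{i,a}\sim P_i$, for $i\in[n]$ and $a\ge1$, be independent of each other and of $X_0$. At its $a$th departure from $i$, the chain moves to $\zeta_{i,a}$.

Let $A_i^\circ$ and $A_i'^\circ$ be the empirical distributions of $\zeta_{i,1:m}$ and $\zeta_{i,m+1:2m}$. Put
$$G=A^\circ-P,\qquad G'=A'^\circ-P.$$
The $2n$ rows of $G$ and $G'$ are independent. Let $N_i$ count the visits to $i$ at times $0,\dots,N-1$, and let $R=\sum_i(2m-N_i)_+$.

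**Lemma 7.** *For every decoded sequence, both $\|A-A^\circ\|_\Sigma$ and $\|A'-A'^\circ\|_\Sigma$ are at most $(10\eta N+2R)/m$.*

*Proof.* To the unpadded decoded list of mode $i$, append $\zeta_{i,N_i+1},\zeta_{i,N_i+2},\dots$. At most $2\eta N$ transitions involve a mistake. The resulting infinite lists therefore arise from the lists $(\zeta_{i,a})_a$ by at most $2\eta N$ deletions and $2\eta N$ insertions in total.

Under one such operation, at most one entry enters and one leaves any fixed window of positions. The window's count vector thus changes by at most 2 in $\ell_1$, for a total of at most $8\eta N$.

Replacing appended entries by padding alters at most $R+\eta N$ further entries, each at cost at most 2. Adding these costs and dividing by $m$ proves the claim. ∎

**Lemma 8.** *If $L\ge132\tau$, then $\mathbb P(N_i<2m)\le e^{-L/(2112\tau)}$ for every $i$.*

*Proof.* We use $d(k)\le2^{-\lfloor k/\tau\rfloor}$ [20, Section 4.5]. Let $\ell=\lceil128\tau/\pi_{\min}\rceil$. In stationarity, the number of visits to $i$ in $\ell$ steps has mean $\ell\pi_i$ and variance at most
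$$2\ell\pi_i\sum_{k\ge0}d(k)\le4\ell\pi_i\tau.$$
By Chebyshev's inequality, it is below $\ell\pi_i/2$ with probability at most $1/8$.

Split time into $J=\lfloor N/(3\tau+\ell)\rfloor\ge1$ blocks of length $3\tau+\ell$. Since $d(3\tau)\le1/8$, each block contains at least $\ell\pi_i/2$ visits with probability at least $3/4$, given the earlier blocks. By comparison with a binomial variable and Hoeffding's inequality, at least $J/2$ blocks do so, except with probability $e^{-J/8}$.

Finally, $J\ge N/(2(3\tau+\ell))$ and $3\tau+\ell\le\min\{1.03\,\ell,\ 132\tau/\pi_{\min}\}$. Hence $J\ell\pi_i/4\ge L/10\ge2m$ and $J/8\ge L/(2112\tau)$. ∎

### A.3 Lemmas on Concentration

For $\|f\|_\infty\le1$ and real $\lambda$, Hoeffding's lemma gives
$$\mathbb E\,e^{\lambda\langle G_i,f\rangle}\le e^{\lambda^2/(2m)}.\tag{12}$$

**Lemma 9.** *Each of the following holds with probability at least $1-e^{-\nu}$.*

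*(a) $\|G\|_{\infty\to2}^2\le5(n+\nu)/m$.*

*(b) $\|G\|^2\le C(\pi_{\max}/\pi_{\min})(\nu+\log n)/m$, provided $m\ge\nu+\log n$.*

*Proof.* (a) Integrating (12) over a centered Gaussian $\lambda$ of variance $m/2$ gives $\mathbb E\,e^{m\langle G_i,f\rangle^2/4}\le\sqrt2$. Hence $\mathbb P(\|Gf\|_2^2\ge x)\le2^{n/2}e^{-mx/4}$. A union bound over $f\in\{\pm1\}^n$ finishes the proof.

(b) The matrix Bernstein inequality [21, Theorem 1.6] concerns a sum of independent centered $n\times n$ matrices $T_a$ with $\|T_a\|\le b$. If $\|\sum\mathbb ET_aT_a^\top\|$ and $\|\sum\mathbb ET_a^\top T_a\|$ are at most $v$, the norm of the sum exceeds $x$ with probability at most $2n\exp(-x^2/(2v+2bx/3))$.

Apply it to $G=\sum_{i}\sum_{a\le m}m^{-1}e_i(e_{\zeta_{i,a}}-P_i)^\top$. We may take $b=\sqrt2/m$ and $v=\pi_{\max}/(m\pi_{\min})$, because $\sum_iP_{ij}\le\pi_j/\pi_{\min}$. ∎

**Lemma 10.** *Let $\Pi$ be a fixed law for a variable $\omega$, and let $F_1(\omega),\dots,F_J(\omega)\in[-1,1]^n$. Fix $\lambda,a,\nu>0$. With probability at least $1-e^{-\nu}$ over $G$, for all $\mathcal I\subseteq[n]$ and all maps $\iota:\mathcal I\to[J]$,*
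$$\log\mathbb E_{\omega\sim\Pi}\exp\Big(\lambda\sum_{i\in\mathcal I}\langle G_i,F_{\iota(i)}(\omega)\rangle\Big)\le|\mathcal I|\Big(\frac{\lambda^2}{2m}+a\Big)+nJe^{-a}+\nu.$$
*The same statement holds for $G'$.*

*Proof.* Multiply the expectation over $\omega$ by $e^{-|\mathcal I|(\lambda^2/(2m)+a)}$ and sum over all $(\mathcal I,\iota)$. By independence and (12), the sum has mean at most $(1+Je^{-a})^n\le\exp(nJe^{-a})$. Apply Markov's inequality, and note that every summand is at most the sum. ∎

**Lemma 11.** *Let $\xi,\xi'$ be independent with density $e^{-|x|}/2$.*

*(a) $\psi(x)=\mathbb E\operatorname{sign}(x+\xi-\xi')$, and $x\psi(x)\ge|x|-1$.*

*(b) The Kullback–Leibler divergence of the law of $x+\xi$ from that of $\xi$ is $\kappa(x)=|x|+e^{-|x|}-1$. This function is even, increasing in $|x|$, 1-Lipschitz, and at most $\log\cosh x$.*

*Proof.* (a) The difference $\xi-\xi'$ has density $(1+|x|)e^{-|x|}/4$, and integration gives the identity. The inequality follows from $|x|+x^2/2\le e^{|x|}$.

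(b) The divergence is $\mathbb E(|x+\xi|-|\xi|)=\kappa(x)$. For $x\ge0$, we have $0\le\kappa'(x)=1-e^{-x}\le\tanh x$. ∎

## Appendix B: Proofs for Main Theorems

### B.1 Proof for Theorem 1

Write
$$A=\bar P+S+E,\qquad A'=\bar P+S'+\Delta^{(2)}+G',$$
where $S=\Delta^{(1)}+A-A^\circ$, $S'=\Delta^{(1)}+A'-A'^\circ$ and $E=\Delta^{(2)}+G$. By Lemma 7, both $\|S\|_\Sigma$ and $\|S'\|_\Sigma$ are at most
$$s:=\|\Delta^{(1)}\|_\Sigma+(10\eta N+2R)/m.$$
Set
$$\rho=\|\Delta^{(2)}\|_{\infty\to2},\qquad \beta=\frac{40}{\alpha\gamma},\qquad \Xi=nr^2e^{-m\gamma^2/200}+\nu,\qquad \Phi=7s+\frac{23r^2\rho^2}\gamma+\frac{86\,\Xi}{m\gamma}.$$
Define reference centers
$$q_k^\circ=p_k+\frac1{|\Omega_k|}\sum_{i\in\Omega_k}E_i.$$
They depend only on $G$. In particular, they are independent of $G'$ and unaffected by the mistakes.

For centers $q=(q_1,\dots,q_r)$, let $Q_q$ be the law of the array $\omega_{kj}=20n\,q_k(j)/\gamma+\xi_{kj}$, with independent Laplace variables $\xi_{kj}$. By Lemma 11,
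$$\mathrm{KL}(q):=\mathrm{KL}(Q_q\,\|\,Q_{q^\circ})=\sum_{k,j}\kappa\Big(\frac{20n}\gamma\big(q_k(j)-q_k^\circ(j)\big)\Big).$$

**Step 1: the good event.** We intersect four events. In the last two, we take $J=r^2$ and $a=m\gamma^2/200$.

- **(E1)** The bound of Lemma 9(a) holds.
- **(E2)** $R\le2nm\,e^{-L/(4224\tau)}$.
- **(E3)** The conclusion of Lemma 10 holds for $G$ with $\lambda=2\beta$. Here $\omega_1,\dots,\omega_r$ are independent and uniform on $\{\pm1\}^n$, and $F_{kl}=(\omega_l-\omega_k)/2$.
- **(E4)** The conclusion of Lemma 10 holds for $G'$ with $\lambda=m\gamma/8$, $\Pi=Q_{q^\circ}$ and $F_{kl}(j)=\operatorname{sign}(\omega_{kj}-\omega_{lj})$.

By Lemma 8 and Markov's inequality, (E2) fails with probability at most $e^{-L/(4224\tau)}$. Each other event fails with probability at most $e^{-\nu}$; for (E4), condition on $G$. None of the events involves the decoded sequence, and the rest of the proof is deterministic.

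Since $m\ge L/40$, (E2) gives
$$\frac s\gamma\le400\,\mathcal B+\frac{4n}\gamma e^{-L/(4224\tau)}.$$
We have $\alpha\gamma/2\le1/2$, so the second term of (4) makes $(4/\gamma)e^{-L/(8448\tau)}$ an arbitrarily small multiple of $\alpha$ when $C$ is large. The first term of (4) gives $r^2\le r/\alpha\le m\gamma^2$. It also makes both $r(n+\nu)/(m\gamma^2)$ and $ne^{-m\gamma^2/200}$ arbitrarily small multiples of $\alpha n$. Together with $\mathcal B\le c\alpha n$, suitable constants therefore ensure that (8) holds and that
$$\Phi\le\frac{\alpha n\gamma}{400},\qquad \frac{43rn}{m\gamma}\le\frac{\alpha n\gamma}{400},\qquad \varepsilon:=\frac\beta{m\gamma}\le10^{-3},\qquad \Phi\le C\gamma\mathcal E.\tag{13}$$
By (7) and (8), $\|q_k^\circ-p_k\|_1\le\gamma/1000$. We label the algorithm's centers as in Lemma 6.

Call centers *good* if $\|q_k-p_k\|_1\le\gamma/20$ for all $k$. For a labeling $\hat z$, let $\mathcal I=\{i:\hat z(i)\ne z(i)\}$ and $b=|\mathcal I|$, and define the loss
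$$\Lambda=\sum_i\|p_{\hat z(i)}-p_{z(i)}\|_1\ge\gamma b.$$

**Step 2: from centers to labels.** We claim that if $q$ is good, the labeling (2) satisfies
$$\Lambda\le6s+\frac{22r^2\rho^2}\gamma+\frac{43\,(\mathrm{KL}(q)+\Xi)}{m\gamma}.\tag{14}$$
Let $|x|_g=\max_{l,l'}|\langle x,g_{ll'}\rangle|$, a seminorm bounded by $\|x\|_1$. Suppose $z(i)=k$ and $\hat z(i)=l\ne k$. Lemma 11(a) gives
$$|q_k-q_l|_g\ge\|q_k-q_l\|_1-\frac\gamma{20}\ge\|p_k-p_l\|_1-\frac{3\gamma}{20}.$$
The assignment rule gives
$$|q_k-q_l|_g\le2|A'_i-q_k|_g\le2|A'_i-p_k|_g+\frac\gamma{10}.$$
Since $g_{l'l}=-g_{ll'}$, some ordered pair $\iota(i)$ therefore satisfies $\langle A'_i-p_k,g_{\iota(i)}\rangle\ge\frac38\|p_k-p_l\|_1$. Summing over $\mathcal I$,
$$\frac38\Lambda\le s+\sum_{i\in\mathcal I}\langle\Delta^{(2)}_i,g_{\iota(i)}\rangle+\sum_{i\in\mathcal I}\langle G'_i,g_{\iota(i)}\rangle.\tag{15}$$
There are at most $r^2$ tests. By Cauchy–Schwarz, the first sum is at most
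$$r\rho\sqrt b\le\frac{\gamma b}{16}+\frac{4r^2\rho^2}\gamma.$$
For the second sum, Lemma 11(a) gives $g_{kl}=\mathbb E_{Q_q}F_{kl}$, with $F_{kl}$ as in (E4). We use the Donsker–Varadhan inequality, $\mathbb E_Q\Psi\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^\Psi$ for bounded $\Psi$. It holds for every law $Q$, so $q$ may depend on all the data. Together with (E4), it gives
$$\sum_{i\in\mathcal I}\langle G'_i,g_{\iota(i)}\rangle\le\frac{8\,(\mathrm{KL}(q)+\Xi)}{m\gamma}+\frac{\gamma b}{16}+\frac{\gamma b}{25}.$$
The terms containing $\gamma b$ add up to at most $3\Lambda/16$. Substituting into (15) proves (14).

**Step 3: from labels to centers.** Suppose $\Lambda\le\alpha n\gamma/200$. Then $|\widehat\Omega_k|\ge\alpha n/2$. By (7) and (8), the centers (3) satisfy
$$\|q_k-p_k\|_1\le\frac{2(\Lambda+\|S\|_\Sigma)}{\alpha n}+\sqrt{\frac2{\alpha n}}\,\|E\|_{\infty\to2}\le\frac\gamma{20},$$
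so they are good.

Next we bound $\mathrm{KL}(q)$. Let $d_{ki}=\mathbf 1\{\hat z(i)=k\}-\mathbf 1\{z(i)=k\}$, so that $\sum_{k,i}|d_{ki}|=2b$. Direct expansion gives
$$|\widehat\Omega_k|\,(q_k-q_k^\circ)=x_k+\sum_id_{ki}G_i,$$
where
$$x_k=\sum_{i\in\widehat\Omega_k}(p_{z(i)}-p_k+S_i)+\sum_id_{ki}\Delta_i^{(2)}+\big(|\Omega_k|-|\widehat\Omega_k|\big)(q_k^\circ-p_k).$$
By (7) and Cauchy–Schwarz,
$$\sum_k\|x_k\|_1\le\Lambda+s+\rho\sqrt{2rb}+2b\gamma\le4\Lambda+s+r\rho^2/\gamma.$$
Since $20n/(\gamma|\widehat\Omega_k|)\le\beta$, Lemma 11(b) yields
$$\mathrm{KL}(q)\le\beta\sum_k\|x_k\|_1+\sum_{k,j}\log\cosh\Big(\beta\sum_id_{ki}G_{ij}\Big).$$
With the sign vectors of (E3), the last sum equals
$$\log\mathbb E_\omega\exp\Big(\beta\sum_{i\in\mathcal I}\langle G_i,\omega_{\hat z(i)}-\omega_{z(i)}\rangle\Big).$$
Applying (E3), we conclude that
$$\mathrm{KL}(q)\le\beta\Big(4\Lambda+s+\frac{r\rho^2}\gamma\Big)+b\Big(\frac{2\beta^2}m+\frac{m\gamma^2}{200}\Big)+\Xi.\tag{16}$$

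**Step 4: contraction.** Let $\Lambda_u$ be the loss after round $u$. By Lemma 6, the initial centers are good and satisfy $\|q_k-q_k^\circ\|_1\le\gamma/20$. Since $\kappa(x)\le|x|$, they have $\mathrm{KL}(q)\le rn$. Then (13) and (14) give $\Lambda_1\le\alpha n\gamma/200$.

Whenever $\Lambda_u\le\alpha n\gamma/200$, inserting (16) into (14) gives
$$\Lambda_{u+1}\le\Big(172\varepsilon+86\varepsilon^2+\frac{43}{200}\Big)\Lambda_u+\Phi\le\frac{\Lambda_u}2+\Phi\le\frac{\alpha n\gamma}{200}.$$
By induction, the final loss satisfies $\Lambda\le2\Phi+\gamma/200$. Either $\Lambda=0$ or $\Lambda\ge\gamma$, so $\Lambda\le3\Phi$. Hence $\mathrm{err}\le3\Phi/\gamma$, and (5) follows from (13).

Finally, (7) and Cauchy–Schwarz give
$$\|\widetilde P-\bar P\|_\Sigma\le\Lambda+\sum_k|\widehat\Omega_k|\,\|q_k-p_k\|_1\le2\Lambda+s+\sqrt{rn}\,\|E\|_{\infty\to2}.$$
With (E1) and (13), this proves (6). ∎

### B.2 Proof for Theorem 2

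Use the system $y_t=X_tu_{t-1}+n_t$ with input $u\equiv1$. Any reported sequence $\widehat X$ is realized by the noise $n_t=\widehat X_t-X_t$, and the observations then reveal exactly $\widehat X$.

Identify the modes with pairs $(a,x)\in[n/2]\times\{\pm1\}$. Given signs $\theta_a$, place $(a,x)$ in cluster $\theta_a$ and set
$$\bar P\big((a,x),(a',x')\big)=\frac{1+x'\theta_a\gamma/2}n.$$
The two distinct rows are at $\ell_1$ distance $\gamma$. All entries are at least $1/(2n)$, so the same is true of the stationary probabilities. The rows of $\bar P^2$ coincide, so $\tau\le2$. Start from the uniform law and write $X_t=(a_t,x_t)$. The $a_t$ are then independent and uniform.

Declare $K\le n/16$ values of $a$ *free*, and give them independent uniform signs. Fix the other signs as evenly as possible. Both clusters then have at least $n/4$ modes.

Given an estimated partition, name its two classes so that at least half of the fixed modes are labeled correctly. The other naming makes at least $7n/16\ge2K$ errors. Thus $\mathrm{err}$ is at least the number of mislabeled free modes. It suffices to bound the mean of this number over the random signs.

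**(a)** Take $K=n/16$, $P=\bar P$ and zero noise. Condition on $a_{0:N}$ and on all signs except a free $\theta_a$. The information about $\theta_a$ consists of $T_a=|\{t<N:a_t=a\}|$ independent signs, each equal to $\theta_a$ with probability $1/2+\gamma/4$.

The Bayes error of a binary test with uniform prior is at least a quarter of the squared Bhattacharyya coefficient, which here equals $(1-\gamma^2/4)^{T_a}$. Since $\mathbb ET_a=2N/n$, Jensen's inequality bounds the error probability below by
$$\tfrac14(1-\gamma^2/4)^{2N/n}\ge\tfrac14e^{-N\gamma^2/n}.$$
Summing over the $n/8$ free modes proves (a).

**(b)** Take $P=\bar P$ and $K=\min\{\lfloor\eta_0n/(2\gamma)\rfloor,n/16\}$. Whenever $a_{t-1}$ is free and $x_t=\theta_{a_{t-1}}$, report $-x_t$ with probability $\gamma/(2+\gamma)$. Every reported sign that follows a free mode is then uniform. The reported sequence is therefore independent of the free signs, and any estimator mislabels $K$ free modes on average.

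The expected number of mistakes is $N(2K/n)(\gamma/4)\le\eta_0N/4$. Now stop making mistakes once $\lfloor\eta_0N\rfloor$ have occurred. By Markov's inequality, this changes the report with probability at most $1/4$. The expected number of mislabeled free modes is still at least $K-2K/4=K/2$.

**(c)** Use zero noise, and obtain $P$ from $\bar P$ by making the $2K$ free rows uniform. The bounds on $\pi$ and $\tau$ hold as before. The nonzero rows of $\Delta$ agree up to sign and have $\ell_1$ norm $\gamma/2$, which gives both stated norms. The matrix $P$ does not depend on the free signs, so $K$ free modes are mislabeled on average. ∎

### B.3 Proof for Corollary 3

The lower bound follows from Theorem 2(a,b) and $\mathrm{MR}\ge\mathrm{err}/n$.

For the upper bound, apply Theorem 1 with $\pi_{\min}=1/(2n)$ and $\nu=cL\gamma^2$. Condition (4) holds because $N\gamma^2\ge Cn$ and $\tau\log(8/\gamma)\le5/\gamma^2$. Also $\mathcal B\le2n\eta_0/\gamma$ and $\nu/(L\gamma^2)\le n\eta_0/\gamma$. On the good event, use $\mathrm{MR}\le4\,\mathrm{err}/n$. The complement has probability at most $4e^{-cN\gamma^2/n}$, and there $\mathrm{MR}\le2$. ∎

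### B.4 Proof for Theorem 4

By Lemmas 8 and 9(b), with probability at least $1-2e^{-\nu}$ we have $R=0$ and the stated bound on $\|G\|$. Put $S=A-A^\circ$ and $E=\Delta+G$. Using Lemma 7,
$$\sum_i\|S_i\|_2\le400\gamma\mathcal B_1,\qquad r\|E\|^2/\gamma^2\le C\mathcal B_2.$$
Thus (8) holds, and Lemma 6 gives $\|q_k-p_k\|_2\le\gamma/50$.

Suppose $i\in\Omega_k$ is assigned to $l\ne k$, and let $f$ be the unit vector along $q_l-q_k$. Then $\langle A_i-q_k,f\rangle\ge\|q_l-q_k\|_2/2\ge0.48\gamma$, so $\langle S_i+E_i,f\rangle\ge0.46\gamma$.

Let $\Theta$ be the orthogonal projection onto the span of the centers. Either $\|S_i\|_2\ge\gamma/5$ or $\|\Theta E_i\|_2\ge\gamma/5$. The first case occurs for at most
$$\lfloor2000\,\mathcal B_1\rfloor\le C\min\{\mathcal B_1,\mathcal B_1^2\}$$
modes. Since $\sum_i\|\Theta E_i\|_2^2\le r\|E\|^2$, the second occurs for at most $25r\|E\|^2/\gamma^2\le C\mathcal B_2$ modes. ∎
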